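# LOGARITHMIC BOUNDS FOR THE SMALLEST EIGENVALUE OF A RIGHT DEFINITE OPERATOR DETERMINANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta_0$ be the operator determinant of a Hermitian right definite $k$-parameter eigenvalue problem, and let its quadratic form take values in $[\delta,\kappa\delta]$ on decomposable unit tensors. We ask how far below $\delta$ the smallest eigenvalue of $\Delta_0$ can lie if $\kappa$ is given and the sizes of the matrices are arbitrary. For two parameters Volkmer bounded the quotient $\delta/\lambda_{\min}(\Delta_0)$ by the smaller matrix size. We show that its supremum is $\pi^{-1}\log\kappa$, up to an additive error of at most $3/2$. For every $k\ge2$ we show that the supremum is $(1+\log\kappa)^{k-1}$, up to factors that depend only on $k$. The proof for general $k$ uses an integral formula for $\Delta_0^{-1}$ whose integrand is a single tensor product.

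**Key words.** right definite multiparameter problem, operator determinant, smallest eigenvalue, decomposable tensor, continuation method

**AMS subject classifications.** 15A18, 15A42, 15A69, 65F15

## 1. Introduction.

Let $k\ge 2$ and let

$$A_ix_i=\sum_{j=1}^k\lambda_jB_{ij}x_i,\qquad i=1,\dots,k,\tag{1.1}$$

be a multiparameter eigenvalue problem with Hermitian $n_i\times n_i$ matrices $A_i,B_{ij}$. Its *operator determinant*

$$\Delta_0=\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\,B_{1\sigma(1)}\otimes\cdots\otimes B_{k\sigma(k)}$$

acts on $\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_k}$. On a decomposable tensor $x_1\otimes\cdots\otimes x_k$ the quadratic form of $\Delta_0$ is the ordinary determinant

$$D(x_1,\dots,x_k):=\det\,[x_i^*B_{ij}x_i]_{i,j=1}^k .$$

Let $\delta$ and $\gamma$ be the minimum and the maximum of $D$ over unit vectors $x_1,\dots,x_k$. Throughout the paper (1.1) is *right definite*, which means that $\delta>0$, and we write

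$$\kappa:=\gamma/\delta .$$

For real symmetric matrices, real unit vectors give the same $\delta$ and $\gamma$. Indeed, the row $(x_i^*B_{ij}x_i)_j$ of a complex unit vector is then a convex combination of rows of real unit vectors.

By a theorem of Atkinson [1, Theorem 7.8.2], right definiteness makes $\Delta_0$ positive definite, so

$$0<\lambda_{\min}(\Delta_0)\le\delta .$$

The eigenvectors of (1.1) can be chosen to form a $\Delta_0$-orthonormal basis. The extreme eigenvalues of $\Delta_0$ therefore determine the condition number of this basis. Plestenjak [13] uses them to control the step size in his continuation method for $k=2$. Since $\Delta_0$ is too large to work with directly, he estimates $\lambda_{\min}(\Delta_0)$ from $\delta$ by the inequality

$$\frac{\delta}{\lambda_{\min}(\Delta_0)}\le\min(n_1,n_2)\tag{1.2}$$

of Volkmer [16, Theorem 4.5], which we quote in the form given in [13, §3].

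The bound (1.2) deteriorates as the matrices grow. On the other hand, Binding [2] extended Atkinson's theorem to bounded operators on Hilbert spaces: if $\inf D>0$, then $\Delta_0$ is bounded below by a positive constant. This suggests that the sizes can be replaced by another quantity. The interval $[\delta,\gamma]$ is the product numerical range of $\Delta_0$ in the terminology of [14], and we ask what this interval alone says about the spectrum. We define

$$R_k(\kappa):=\sup\frac{\delta}{\lambda_{\min}(\Delta_0)},$$

where the supremum is over all right definite $k$-parameter problems, of all sizes, with $\gamma/\delta\le\kappa$. As far as we know, the growth of $R_k$ has not been determined before.

We show that for all $\kappa\ge1$

$$\frac1\pi\log\kappa-\frac23\ \le\ R_2(\kappa)\ \le\ \frac1\pi\log\kappa+\frac32,\tag{1.3}$$

and that for every $k\geq2$ there are constants $K_1,K_2>0$, depending only on $k$, such that

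$$K_1(1+\log\kappa)^{k-1}\ \le\ R_k(\kappa)\ \le\ K_2(1+\log\kappa)^{k-1}.\tag{1.4}$$

The lower bounds hold already for real symmetric matrices. By (1.3), the two sides of (1.2) can be comparable only if $\kappa$ is exponentially large in $\min(n_1,n_2)$. For $k\ge3$ we determine the exponent in (1.4) but not the best constants.

A linear system with the matrix $\Delta_0$ is a Sylvester equation when $k=2$, but this reduction does not carry over to more parameters [11]. For (1.4) we therefore use an integral over a $k$-dimensional torus in $\mathbb C^k$, which takes the place of Rosenblum's integral [15] for the Sylvester equation. Graf and Townsend [7] integrate the same kind of differential form to define the residue at a simple eigenvalue of an analytic multiparameter problem. Their torus is a level set of determinants. Ours is built from numerical ranges, which makes the estimates independent of the sizes.

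In §2 we prove the upper bound in (1.3). In §3 we transform a $k$-parameter problem to one whose matrices have bounded norms. In §4 we derive the integral formula, and in §5 we use it to prove the upper bound in (1.4). In §6 we construct problems which give both lower bounds. In §7 we return to the continuation method and evaluate the bounds numerically.

## 2. A bound for two-parameter problems.

In this section $k=2$. We write $B_i=B_{i1}$ and $C_i=B_{i2}$, so that $\Delta_0=B_1\otimes C_2-C_1\otimes B_2$.

We need two lemmas. The first is a capacity estimate, proved in the usual way with a trial measure. Quadratic problems of this type also appear in the maximum diversity theorem of Leinster and Meckes [12], which suggested our use of it.

**LEMMA 2.1.** *If $p_1,\dots,p_n\ge0$ and $s_1,\dots,s_n\in[0,a]$, then*

$$\Big(\sum_ip_i\Big)^2\le\Big(\frac54+\frac a\pi\Big)\sum_{i,j}p_ip_j\operatorname{sech}(s_i-s_j).$$

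*Proof.* The Fourier transform of $\operatorname{sech}$ is positive. Hence

$$E(\mu,\nu):=\iint\operatorname{sech}(s-t)\,d\mu(s)\,d\nu(t)$$

is a positive semidefinite bilinear form on finite real measures. Let $\mu$ be the sum of the point masses $p_i$ at $s_i$. Let $\nu$ consist of the density $1/\pi$ on $[0,a]$ and a mass $1/2$ at each endpoint. From

$$\int_s^\infty\operatorname{sech}t\,dt=2\arctan e^{-s}\tag{2.1}$$

we obtain, for $s\in[0,a]$,

$$\int\operatorname{sech}(s-t)\,d\nu(t)=1+h(s)+h(a-s),\qquad h(s):=\frac12\operatorname{sech}s-\frac2\pi\arctan e^{-s}.$$

For $s\ge0$ put $\varphi=2\arctan e^{-s}\in(0,\pi/2]$. Then $h=\frac12\sin\varphi-\varphi/\pi$ and $ds=-d\varphi/\sin\varphi$. Thus $h\ge0$ and $h(0)=0$. The maximum of $h$ is attained at $\cos\varphi=2/\pi$ and is smaller than $0.106$. With Catalan's constant $G=0.9159\ldots$ we also have

$$\int_0^\infty h\,ds=\int_0^{\pi/2}\Big(\frac12-\frac{\varphi}{\pi\sin\varphi}\Big)d\varphi=\frac\pi4-\frac{2G}\pi<0.203 .$$

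It follows that $E(\mu,\nu)\ge\sum_ip_i$ and

$$E(\nu,\nu)=1+\frac a\pi+\frac2\pi\int_0^ah\,ds+h(a)<\frac54+\frac a\pi .$$

The inequality $E(\mu,\nu)^2\le E(\mu,\mu)E(\nu,\nu)$ completes the proof. $\square$

**LEMMA 2.2.** *Let $d=[d_{ij}]$ be an $n\times n$ matrix of rank at most two with entries in $[\delta,\kappa\delta]$. Then there exist $s_1,\dots,s_n\in[0,\operatorname{arcosh}\kappa]$ such that*

$$\frac{d_{ij}d_{ji}}{d_{ii}d_{jj}}\le\cosh^2(s_i-s_j),\qquad i,j=1,\dots,n.$$

*Proof.* If the rank is one, we take $s_i=0$. If it is two, we start with the standard nonnegative factorization of $d$ (cf. [5]). The rows of $d$, divided by their sums, lie on a line. Every row is therefore a nonnegative combination of the two outermost ones. The same holds for the columns. Hence $d=Ud'V^T$, where $d'$ is a nonsingular $2\times2$ submatrix of $d$ and $U,V$ are nonnegative $n\times2$ matrices without zero rows.

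We order the columns of $d'$ so that $\det d'<0$ and define $b>0$ by

$$\cosh^2b=\frac{d'_{12}d'_{21}}{d'_{11}d'_{22}}\le\kappa^2 .$$

After moving positive diagonal factors into $U$ and $V$ we have

$$d'=\begin{bmatrix}1&\cosh b\\ \cosh b&1\end{bmatrix}=\big[\cosh(\xi-\eta)\big]_{\xi,\eta\in\{0,b\}} .$$

The function $\cosh(\xi-\eta)$ is bilinear in the vectors $(e^\xi,e^{-\xi})$ and $(e^\eta,e^{-\eta})$. A nonzero nonnegative combination of $(1,1)$ and $(e^b,e^{-b})$ is a positive multiple of $(e^\xi,e^{-\xi})$ for some $\xi\in[0,b]$. Consequently

$$d_{ij}=\alpha_i\alpha'_j\cosh(\xi_i-\eta_j),\qquad\alpha_i,\alpha'_j>0,\quad\xi_i,\eta_j\in[0,b].$$

Put $s_i=(\xi_i+\eta_i)/2$ and $t_i=(\xi_i-\eta_i)/2$. The identity $\cosh(u+v)\cosh(u-v)=\cosh^2u+\sinh^2v$ gives

$$\frac{d_{ij}d_{ji}}{d_{ii}d_{jj}}=\frac{\cosh^2(t_i+t_j)+\sinh^2(s_i-s_j)}{\cosh^2(t_i+t_j)+\sinh^2(t_i-t_j)}\le1+\sinh^2(s_i-s_j).\qquad\square$$

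**THEOREM 2.3.** *Every right definite two-parameter problem satisfies*

$$\frac{\delta}{\lambda_{\min}(\Delta_0)}\le\frac54+\frac1\pi\operatorname{arcosh}\kappa.\tag{2.2}$$

*Proof.* For unit vectors $x\in\mathbb C^{n_1}$ and $y\in\mathbb C^{n_2}$ let

$$S(y):=(y^*C_2y)B_1-(y^*B_2y)C_1,\qquad T(x):=(x^*B_1x)C_2-(x^*C_1x)B_2 .$$

Since $x^*S(y)x=y^*T(x)y=D(x,y)$, we have $S(y)\ge\delta I$ and $T(x)\ge\delta I$. In particular, a real combination of $B_1$ and $C_1$ is positive definite. There is therefore a nonsingular matrix $X$ with unit columns $x_1,\dots,x_{n_1}$ such that $X^*B_1X$ and $X^*C_1X$ are diagonal. The matrix $(X\otimes I)^*\Delta_0(X\otimes I)$ is block diagonal with blocks $T(x_i)$, and $X^*S(y)X$ is diagonal with entries $D(x_i,y)$. Thus

$$\Delta_0^{-1}=\sum_ix_ix_i^*\otimes T(x_i)^{-1},\qquad S(y)^{-1}=\sum_i\frac{x_ix_i^*}{D(x_i,y)}.\tag{2.3}$$

Let $y_i$ be a unit eigenvector for the smallest eigenvalue of $T(x_i)$ and let $d_{ij}:=D(x_i,y_j)$. This matrix satisfies the assumptions of Lemma 2.2, and $T(x_i)^{-1}\le d_{ii}^{-1}I$. Let $u$ be a unit eigenvector for the largest eigenvalue of $\sum_ix_ix_i^*/d_{ii}$, and put

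$$p_i:=\frac{\delta\,|u^*x_i|^2}{d_{ii}},\qquad P:=\sum_ip_i .$$

The first formula in (2.3) gives $\delta/\lambda_{\min}(\Delta_0)\le P$. The second gives, for every $j$,

$$\sum_ip_i\frac{d_{ii}}{d_{ij}}=\delta\,u^*S(y_j)^{-1}u\le1.\tag{2.4}$$

We multiply (2.4) by $p_j$, sum over $j$ and symmetrize. The inequality between the arithmetic and the geometric mean, Lemma 2.2 and Lemma 2.1 yield

$$P\ge\frac12\sum_{i,j}p_ip_j\Big(\frac{d_{ii}}{d_{ij}}+\frac{d_{jj}}{d_{ji}}\Big)\ge\sum_{i,j}p_ip_j\operatorname{sech}(s_i-s_j)\ge\frac{P^2}{\frac54+\frac1\pi\operatorname{arcosh}\kappa}.\qquad\square$$

Since $\operatorname{arcosh}\kappa\le\log2\kappa$, the upper bound in (1.3) follows. The proof also contains Volkmer's bound (1.2). The term $i=j$ in (2.4) shows that $p_j\le1$, so $P\le n_1$, and the two equations play symmetric roles.

## 3. Transformation to a balanced problem.

From now on $k\ge2$ is arbitrary. For a column vector $\lambda\in\mathbb C^k$ and for $x\in\mathbb C^{n_i}$ we write

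$$W_i(\lambda):=\sum_j\lambda_jB_{ij},\qquad w_i(x):=(x^*B_{i1}x,\dots,x^*B_{ik}x),$$

so that $x^*W_i(\lambda)x=w_i(x)\lambda$. Let $\Omega_i$ be the convex hull of $\{w_i(x):\|x\|=1\}$. It is a compact set of real row vectors. Let $\mathcal M$ be the set of $k\times k$ matrices whose $i$th row lies in $\Omega_i$ for every $i$. The determinant is linear in each row, so

$$\delta\le\det M\le\gamma,\qquad M\in\mathcal M.\tag{3.1}$$

A real substitution $\lambda\mapsto H\lambda$ with $\det H>0$ replaces $\mathcal M$ by $\mathcal MH$ and multiplies $\Delta_0$, $\delta$ and $\gamma$ by $\det H$. Multiplying an equation by a positive number also multiplies these three by a common factor. Neither operation changes $\kappa$, $\delta/\lambda_{\min}(\Delta_0)$ or $\|\Delta_0\|/\gamma$.

**DEFINITION 3.1.** *A right definite problem is* balanced *if $\gamma=1$ and $\|B_{ij}\|\le k^k$ for all $i,j$.*

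**LEMMA 3.2.** *Every right definite problem can be balanced by the two operations above.*

*Proof.* We choose $M_0\in\mathcal M$ with $\det M_0=\gamma$ and substitute $\lambda\mapsto M_0^{-1}\lambda$. Now $\gamma=1$ and $I\in\mathcal M$. Any rows of a matrix $M\in\mathcal M$ may be replaced by the corresponding rows of $I$. By (3.1), all principal minors of $M$ therefore lie in $(0,1]$.

Let $m_{ij}:=\|B_{ij}\|=\max_{M\in\mathcal M}|M_{ij}|$, so that $m_{ii}=1$. By a cycle $Z$ we mean a cyclically ordered nonempty subset of $\{1,\dots,k\}$. We denote the successor of $i$ in $Z$ by $i^+$ and put

$$m(Z):=\prod_{i\in Z}m_{ii^+},\qquad\mu:=\max_Zm(Z)^{1/|Z|}\ge1 .$$

First we apply the diagonal scaling of Fiedler and Pták [6]. Let $d_i$ be the maximum of $\prod_{r=1}^l(m_{j_{r-1}j_r}/\mu)$ over all walks $i=j_0,j_1,\dots,j_l$ with $l\ge0$. The maximum exists, because deleting a cycle from a walk does not decrease the product. Clearly $d_i\ge1$ and $m_{ij}d_j\le\mu d_i$. We substitute $\lambda_j\mapsto d_j\lambda_j$ and divide the $i$th equation by $d_i$. The principal minors and the numbers $m(Z)$ are unchanged, and now

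$$m_{ij}\le\mu\quad\text{for all }i,j.\tag{3.2}$$

It remains to show that $\mu\le k^k$. Let $Z$ maximize $F(Z):=m(Z)/(k\mu)^{|Z|}$. Comparison with a cycle that defines $\mu$ gives $F(Z)\ge k^{-k}$. Take $i,j\in Z$ with $j\ne i^+$, and let $Z'$ be the cycle which follows $Z$ from $j$ to $i$ and then returns to $j$. It contains the edge $(i,j)$, and it omits $(i,i^+)$ and at least one more edge of $Z$. By (3.2),

$$F(Z)\ge F(Z')\ge F(Z)\,\frac{k\,m_{ij}}{m_{ii^+}},$$

so $m_{ij}\le m_{ii^+}/k$.

The rows of $M\in\mathcal M$ can be chosen independently, so we can arrange that $|M_{ii^+}|=m_{ii^+}$ for all $i\in Z$. In the principal submatrix of $M$ indexed by $Z$ we divide row $i$ by $M_{ii^+}$. After a permutation of the columns we obtain a matrix $I+E$ with $\|E\|_\infty\le1-1/k$. All its eigenvalues have modulus at least $1/k$. The principal minor is at most one, so

$$1\ge m(Z)\,k^{-|Z|}=\mu^{|Z|}F(Z)\ge\mu k^{-k}.\qquad\square$$

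It is classical that a suitable real $\lambda$ makes the matrices $W_i(\lambda)$ definite with any prescribed signs [1, 17]. We need a quantitative version.

**LEMMA 3.3.** *Let the problem be balanced and let $\beta:=k^{-k^2}\delta$. For every $\varepsilon\in\{-1,1\}^k$ there exists a unit vector $v_\varepsilon\in\mathbb R^k$ such that*

$$\varepsilon_i\,wv_\varepsilon\ge\beta\qquad\text{for all }w\in\Omega_i,\quad i=1,\dots,k.$$

*Proof.* Every $w\in\Omega_i$ satisfies $\|w\|\le k^{k+1}$. A point of the convex hull of $\bigcup_i\varepsilon_i\Omega_i$ has the form $z=\sum_it_i\varepsilon_iw_i$, where $w_i\in\Omega_i$, $t_i\ge0$ and $\sum_it_i=1$. Choose $l$ with $t_l\ge1/k$. In the matrix with rows $w_1,\dots,w_k$ we replace row $l$ by $z$. The new determinant has modulus at least $\delta/k$, so Hadamard's inequality gives

$$\delta/k\le\|z\|\,k^{(k+1)(k-1)}.$$

Thus $\|z\|\ge\beta$. If $z_0$ is the point of the convex hull closest to the origin, then $zz_0^T\ge\|z_0\|^2$ for all $z$ in the hull. We take $v_\varepsilon=z_0^T/\|z_0\|$. $\square$

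## 4. An integral formula.

We denote the imaginary unit by $\imath$ and write $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ and $d\lambda=d\lambda_1\wedge\cdots\wedge d\lambda_k$.

**DEFINITION 4.1.** *A Lipschitz map $\zeta:\mathbb T^k\to\mathbb C^k$ is an* admissible torus *if*

$$\operatorname{Re}\big(e^{-\imath\theta_i}\,w\zeta(\theta)\big)>0\tag{4.1}$$

*for all $\theta\in\mathbb T^k$, $w\in\Omega_i$ and $i=1,\dots,k$.*

Condition (4.1) says that $e^{-\imath\theta_i}W_i(\zeta(\theta))$ has a positive definite Hermitian part. In particular $W_i(\zeta(\theta))$ is nonsingular. We construct an admissible torus in §5.

**THEOREM 4.2.** *If the problem (1.1) is right definite and $\zeta$ is an admissible torus, then*

$$\Delta_0^{-1}=\frac1{(2\pi\imath)^k}\int_\zeta W_1(\lambda)^{-1}\otimes\cdots\otimes W_k(\lambda)^{-1}\,d\lambda.\tag{4.2}$$

*Proof.* If $F$ is holomorphic on an open set $U\subset\mathbb C^k$, then the form $F\,d\lambda$ is closed. By Stokes' theorem, its integrals over two tori agree whenever the straight line homotopy between them stays in $U$.

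We fix rows $r_i\in\Omega_i$ and replace the rows of $\Delta_0$ by these scalar rows, one at a time. Let $W_i^\dagger(\lambda)$ denote $W_i(\lambda)$ acting on the $i$th factor of the tensor product. For $m=0,\dots,k$ put

$$V_i^{(m)}(\lambda):=\begin{cases}W_i^\dagger(\lambda),&i\le m,\\ (r_i\lambda)I,&i>m.\end{cases}$$

Operators with different indices $i$ commute. Let $\Delta^{(m)}$ be the determinant whose $i$th row consists of the coefficients of $V_i^{(m)}$, and let

$$J_m:=\Delta^{(m)}\int_\zeta\ \prod_{i=1}^kV_i^{(m)}(\lambda)^{-1}\,d\lambda .$$

We have to show that $J_k=(2\pi\imath)^kI$.

First we compute $J_0$. Let $M$ be the matrix with rows $r_i$. The substitution $z=M\lambda$ gives

$$J_0=\Big(\int_{M\zeta}\frac{dz}{z_1\cdots z_k}\Big)I .$$

By (4.1), no coordinate vanishes on the segment from $M\zeta(\theta)$ to $(e^{\imath\theta_1},\dots,e^{\imath\theta_k})^T$. Hence $J_0=(2\pi\imath)^kI$.

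Now we fix $m\ge1$, write $V_i=V_i^{(m)}$, and show that $J_m=J_{m-1}$. Let $\Delta_i'$ be $\Delta^{(m)}$ with its $i$th row replaced by the scalar row $r_m$. Then

$$(r_m\lambda)\,\Delta^{(m)}=\sum_{i=1}^k\Delta_i'\,V_i(\lambda).$$

For scalar entries this is Cramer's rule. It remains true here because both sides are linear in each row and entries of different rows commute. It follows that

$$J_m=\sum_{i=1}^k\Delta_i'\int_\zeta F_i(\lambda)\,d\lambda,\qquad F_i(\lambda):=\frac1{r_m\lambda}\prod_{l\ne i}V_l(\lambda)^{-1}.$$

The term $i=m$ equals $J_{m-1}$.

Let $i\ne m$. Since $r_m\in\Omega_m$, the function $F_i$ is holomorphic on the open set

$$U_i:=\{\lambda\in\mathbb C^k:\ w\lambda\ne0\text{ for all }w\in\Omega_l\text{ and all }l\ne i\}.$$

Let $\zeta'(\theta)$ be obtained from $\zeta(\theta)$ by setting $\theta_i=0$. Both $\zeta$ and $\zeta'$ satisfy (4.1) for all indices other than $i$, so the straight line homotopy between them stays in $U_i$. The map $\zeta'$ depends on only $k-1$ variables, so the integral of a $k$-form over it is zero. Thus all terms with $i\ne m$ vanish. $\square$

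For $n_1=\cdots=n_k=1$, formula (4.2) is the Grothendieck residue of a linear map [8, Chapter 5]. If the array $[B_{ij}]$ is close to the identity and $\zeta$ is the unit torus, then expanding (4.2) in a power series gives the form of MacMahon's master theorem due to Cartier and Foata [4]. What we use below is that (4.2) holds for every right definite problem and every admissible torus.

## 5. A bound for $k$-parameter problems.

Let $\Sigma$ be the simplex of all $s\in\mathbb R^k$ with $s_j\ge0$ and $\sum_js_j=1$, with the measure $ds=ds_1\cdots ds_{k-1}$.

**LEMMA 5.1.** *For $A\ge1$,*

$$\int_\Sigma\min\Big(A,\frac1{s_1\cdots s_k}\Big)ds\le ek\,(1+\log A)^{k-1}.$$

*Proof.* Let $t=1/(1+\log A)$. The integrand is at most $A^t(s_1\cdots s_k)^{t-1}$, and $A^t\le e$. Dirichlet's integral gives

$$\int_\Sigma(s_1\cdots s_k)^{t-1}ds=\frac{\Gamma(t)^k}{\Gamma(kt)}=k\,t^{1-k}\,\frac{\Gamma(1+t)^k}{\Gamma(1+kt)}.$$

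The last quotient is at most one, because $\log\Gamma(1+t)$ is convex and vanishes at $t=0$. $\square$

**THEOREM 5.2.** *Every right definite $k$-parameter problem satisfies*

$$\frac{\delta}{\lambda_{\min}(\Delta_0)}\le k!\,(3k^2)^k\big(1+k^3\log k+(k-1)\log\kappa\big)^{k-1}.\tag{5.1}$$

*Proof.* By Lemma 3.2 we can assume that the problem is balanced, so that $\delta=1/\kappa$. Let $\beta$ and $v_\varepsilon$ be as in Lemma 3.3.

First we construct an admissible torus. We identify $\mathbb T^{k-1}$ with $\{\theta\in\mathbb T^k:\theta_k=0\}$ and divide it into cubes with side $\pi/(4k)$. The standard triangulation of the cubes gives

$$N:=(8k)^{k-1}(k-1)!$$

simplices, each with $k$ vertices.

Let $\tau$ be a vertex. The $k$ points $\tau_i+\pi/2$ leave a gap of length at least $\pi/k$ in $\mathbb R/\pi\mathbb Z$. Let $\varphi\in\mathbb R$ represent the midpoint of this gap, and let $\varepsilon_i$ be the sign of $\cos(\varphi-\tau_i)$. Each $\varphi-\tau_i$ is at distance at least $\pi/(2k)$ from the zeros of the cosine. Hence every $\theta$ in a simplex with the vertex $\tau$ satisfies

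$$\varepsilon_i\cos(\varphi-\theta_i)\ge\sin\frac\pi{4k}\ge\frac1{2k},\qquad i=1,\dots,k.\tag{5.2}$$

We set $\Lambda(\tau):=e^{\imath\varphi}v_\varepsilon$ and extend $\Lambda$ affinely to each simplex.

On a fixed simplex with barycentric coordinates $s\in\Sigma$ we have $\Lambda=\sum_js_je^{\imath\varphi_j}v_j$, where $v_1,\dots,v_k$ are real unit vectors. Put

$$g_i(s):=\min_{w\in\Omega_i}\sum_js_j|wv_j|\ \ge\ \beta .$$

By (5.2) and Lemma 3.3, every $w\in\Omega_i$ satisfies

$$\operatorname{Re}\big(e^{-\imath\theta_i}w\Lambda(\theta)\big)=\sum_js_j\cos(\varphi_j-\theta_i)\,wv_j\ge\frac{g_i(s)}{2k}.\tag{5.3}$$

Therefore

$$\zeta(\theta):=e^{\imath\theta_k}\Lambda(\theta_1-\theta_k,\dots,\theta_{k-1}-\theta_k,0)$$

is an admissible torus.

Now we estimate (4.2). The part of $\zeta$ over one simplex is parametrized by $(s_1,\dots,s_{k-1},\theta_k)$ as

$$\lambda=e^{\imath\theta_k}\sum_js_jz_j,\qquad z_j=e^{\imath\varphi_j}v_j .$$

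With $V=[v_1\ \cdots\ v_k]$, the Jacobian has modulus

$$\Big|\det\Big[z_1-z_k\ \ \cdots\ \ z_{k-1}-z_k\ \ \ \sum_js_jz_j\Big]\Big|=|\det V|\le1 .$$

By (5.3) we have $|x^*W_i(\lambda)x|\ge g_i(s)/(2k)$ for all unit vectors $x$, so

$$\|W_i(\lambda)^{-1}\|\le\frac{2k}{g_i(s)}.\tag{5.4}$$

Let the rows of $M\in\mathcal M$ be minimizers in the definitions of $g_1(s),\dots,g_k(s)$. The $i$th row of $MV\operatorname{diag}(s)$ has $1$-norm $g_i(s)$. Hadamard's inequality and (3.1) give

$$g_1(s)\cdots g_k(s)\ge\delta\,|\det V|\,s_1\cdots s_k .$$

Together with $g_i\ge\beta$ this shows that

$$\frac{\delta\,|\det V|}{g_1(s)\cdots g_k(s)}\le\min\Big(A,\frac1{s_1\cdots s_k}\Big),\qquad A:=\delta\beta^{-k}=k^{k^3}\kappa^{k-1}.\tag{5.5}$$

We insert (5.4) and (5.5) into (4.2), integrate over $\theta_k$ and sum over the simplices. Lemma 5.1 yields

$$\delta\,\|\Delta_0^{-1}\|\le\frac{N(2k)^k}{(2\pi)^{k-1}}\,ek\,(1+\log A)^{k-1}=\frac{e\pi}{4k}\,k!\Big(\frac{8k^2}\pi\Big)^k(1+\log A)^{k-1}.$$

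Since $\|\Delta_0^{-1}\|=1/\lambda_{\min}(\Delta_0)$ and $\frac{e\pi}{4k}(8/\pi)^k\le3^k$ for $k\ge2$, we obtain (5.1). $\square$

This proves the upper bound in (1.4). We note two consequences. The second is a quantitative form of Binding's theorem.

**COROLLARY 5.3.** *Every right definite $k$-parameter problem satisfies*

$$\|\Delta_0\|\,\|\Delta_0^{-1}\|\le K_3\,\kappa(1+\log\kappa)^{k-1},$$

*where $K_3$ depends only on $k$.*

*Proof.* For a balanced problem $\|\Delta_0\|\le k!\,k^{k^2}$ and $\delta=1/\kappa$. We apply Lemma 3.2 and Theorem 5.2. $\square$

**COROLLARY 5.4.** *Let $B_{ij}$ be bounded self-adjoint operators on Hilbert spaces $\mathcal H_i$, and suppose that $0<\delta\le D\le\kappa\delta$ on unit vectors. Then (5.1), and for $k=2$ also (2.2), hold with $\lambda_{\min}(\Delta_0)$ replaced by the bottom of the spectrum of $\Delta_0$, which is positive.*

*Proof.* A finite sum of decomposable tensors lies in a tensor product of finite dimensional subspaces. Compressing the operators to these subspaces preserves $\delta\le D\le\kappa\delta$. Theorems 5.2 and 2.3 thus bound the quadratic form of $\Delta_0$ from below on a dense subspace. $\square$

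## 6. Sharpness of the bounds.

Our examples come from Carlson's inequality [3]. We follow Hardy's proof [9] of it and keep the remainder that arises on a finite interval. For $a>0$ and $f\in L^2(-a,a)$ let

$$p(f):=\int_{-a}^ae^u|f|^2du,\qquad q(f):=\int_{-a}^ae^{-u}|f|^2du,$$

$$g(f):=\frac1\pi\Big|\int_{-a}^af\,du\Big|^2+\frac{e^{-a}}2\big(p(f)+q(f)\big).$$

**LEMMA 6.1.** *For every $f\in L^2(-a,a)$ we have $g(f)\le\sqrt{p(f)q(f)}$.*

*Proof.* For $f\ne0$ we can write $p(f)=re^t$ and $q(f)=re^{-t}$ with $r>0$ and $|t|\le a$. Then $\int\cosh(u-t)|f|^2du=r$. The Cauchy–Schwarz inequality and (2.1) give

$$\Big|\int_{-a}^a f\,du\Big|^2\le r\int_{-a}^a\operatorname{sech}(u-t)\,du=r\big(\pi-2\arctan e^{t-a}-2\arctan e^{-t-a}\big).$$

Since $\arctan y\ge\pi y/4$ on $[0,1]$, the right-hand side is at most $\pi r-\frac\pi2e^{-a}(p(f)+q(f))$. $\square$

**LEMMA 6.2.** *For every $a>0$,*

$$R_k(2^{k-1}e^{ka})\ge\pi^{-k}I_k(a),\qquad I_k(a):=\int_{[-a,a]^k}\operatorname{sech}(u_1+\cdots+u_k)\,du.$$

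*This remains true if only real symmetric matrices are allowed in the definition of $R_k$.*

*Proof.* Consider the step functions on $n$ equal subintervals of $[-a,a]$. We choose a basis of real functions which is orthonormal for the positive definite form $g$. In this basis $p$ and $q$ have real symmetric positive definite matrices $P$ and $Q$. We set

$$B_{ii}=P\quad(1\le i\le k),\qquad B_{i,i+1}=Q\quad(1\le i<k),\qquad B_{k1}=(-1)^{k-1}Q,$$

and take all other matrices $B_{ij}$ to be zero. Then

$$\Delta_0=P\otimes\cdots\otimes P+Q\otimes\cdots\otimes Q .$$

For unit vectors $x_i$ let $p_i=x_i^*Px_i$ and $q_i=x_i^*Qx_i$. Lemma 6.1 gives $p_iq_i\ge1$, and the definition of $g$ gives $p_i+q_i\le2e^a$. Hence

$$2\le D=p_1\cdots p_k+q_1\cdots q_k\le2^ke^{ka}.$$

The problem is right definite, with $\delta\ge2$ and $\gamma/\delta\le2^{k-1}e^{ka}$.

A tensor $z$ represents a step function $F$ on $[-a,a]^k$, and

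$$z^*\Delta_0z=2\int\cosh(u_1+\cdots+u_k)|F|^2du .$$

Since $|\int f|^2\le\pi g(f)$, the functional $f\mapsto\int f$ is represented by a vector $b$ with $\|b\|^2\le\pi$. From $\int F=(b\otimes\cdots\otimes b)^Tz$ we get $|\int F|^2\le\pi^k\|z\|^2$. Therefore, for $z\ne0$,

$$\frac\delta{\lambda_{\min}(\Delta_0)}\ge\frac{2\|z\|^2}{z^*\Delta_0z}\ge\frac{\pi^{-k}\,|\int F\,du|^2}{\int\cosh(u_1+\cdots+u_k)|F|^2du}.$$

We let $n\to\infty$ and choose step functions $F$ that converge uniformly to $\operatorname{sech}(u_1+\cdots+u_k)$. The right-hand side tends to $\pi^{-k}I_k(a)$. $\square$

**THEOREM 6.3.** *The inequalities (1.3) and (1.4) hold for all $\kappa\ge1$.*

*Proof.* The upper bounds follow from Theorems 2.3 and 5.2. For the lower bounds we first note that $R_k(\kappa)\ge1$.

Let $k=2$. We can assume that $\kappa>2$, and we take $2a=\log(\kappa/2)$. Using $\operatorname{sech}v\le2e^{-|v|}$ we get

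$$I_2(a)=\int_{-2a}^{2a}(2a-|v|)\operatorname{sech}v\,dv\ge\int_{-\infty}^\infty(2a-|v|)\operatorname{sech}v\,dv\ge2\pi a-4 .$$

Lemma 6.2 gives

$$R_2(\kappa)\ge\frac1\pi\log\kappa-\frac{\log2}\pi-\frac4{\pi^2}>\frac1\pi\log\kappa-\frac23 .$$

For general $k$ we take $a=k^{-1}\log(2^{1-k}\kappa)$. If $a\ge k$, then the region defined by $|u_i|\le a/k$ for $i<k$ and $|u_1+\cdots+u_k|\le1$ lies in $[-a,a]^k$. Hence

$$I_k(a)\ge\Big(\frac{2a}k\Big)^{k-1}\int_{-1}^1\operatorname{sech}v\,dv\ge\Big(\frac{2a}k\Big)^{k-1}.$$

By Lemma 6.2 this proves the lower bound in (1.4) for $\kappa\ge2^{k-1}e^{k^2}$. For smaller $\kappa$ it follows from $R_k\ge1$, after decreasing $K_1$ if necessary. $\square$

These examples have $\|\Delta_0\|\ge\gamma$, so the logarithmic factor in Corollary 5.3 cannot be replaced by a smaller power either.

## 7. Numerical example.

The continuation method of [13] treats right definite two-parameter problems in which $B_1$ and $C_2$ are positive definite. It follows a homotopy with the operator determinants

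$$\Delta_0(t)=B_1\otimes C_2-t^2\,C_1\otimes B_2,\qquad t\in[0,1].$$

Let $\delta_2$ be the smaller of the values of $\delta$ at $t=0$ and $t=1$, and let $\gamma_2:=\|B_1\|\|C_2\|+\|C_1\|\|B_2\|$. Since $\Delta_0(t)$ is a convex combination of $\Delta_0(0)$ and $\Delta_0(1)$, its quadratic form lies in $[\delta_2,\gamma_2]$ on decomposable unit tensors. Theorem 2.3 gives

$$\lambda_{\min}(\Delta_0(t))\ge\frac{\delta_2}{\frac54+\frac1\pi\operatorname{arcosh}(\gamma_2/\delta_2)},\qquad t\in[0,1].\tag{7.1}$$

The method already computes $\delta_2$ and $\gamma_2$, so (7.1) is available at no further cost. It can replace the bound $\delta_2/\min(n_1,n_2)$ of [13, Lemma 3.8] whenever it is larger.

For the example in [13, §5] we have $n_1=n_2=3$, and the values reported there are $\delta_2=0.2188$ and $\gamma_2=22.6292$. The denominator in (7.1) is approximately $2.95$, which raises the lower bound from $0.0729$ to $0.0742$. The gain is small for such small matrices, but the denominator stays the same for matrices of any size with the same ratio $\gamma_2/\delta_2$.

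Table 7.1 lists our bounds for several values of $\kappa$. The last column gives the size from which (2.2) is stronger than (1.2). In particular, every right definite two-parameter problem with $\kappa\le10^{16}$ has $\lambda_{\min}(\Delta_0)\ge\delta/13.2$. This includes problems too large for $\Delta_0$ to be formed, such as those for which the subspace method of [10] was designed.

TABLE 7.1. *Bounds for $R_2(\kappa)$ from (1.3), (2.2) and $R_2\ge1$, rounded outwards.*

| $\kappa$ | lower bound | upper bound | $\min(n_1,n_2)$ at least |
|---|---|---|---|
| $10^2$ | 1 | 2.94 | 3 |
| $10^4$ | 2.26 | 4.41 | 5 |
| $10^8$ | 5.19 | 7.34 | 8 |
| $10^{16}$ | 11.06 | 13.20 | 14 |

## REFERENCES

[1] F. V. ATKINSON, *Multiparameter Eigenvalue Problems*, Academic Press, New York, 1972.

[2] P. BINDING, *Another Positivity Result for Determinantal Operators*, Proc. Roy. Soc. Edinburgh, 86A (1980), pp. 333–337.

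[3] F. CARLSON, *Une inégalité*, Ark. Mat. Astr. Fys., 25B (1934), pp. 1–5.

[4] P. CARTIER, D. FOATA, *Problèmes combinatoires de commutation et réarrangements*, vol. 85 of Lecture Notes in Mathematics, Springer-Verlag, Berlin, 1969.

[5] J. E. COHEN, U. G. ROTHBLUM, *Nonnegative Ranks, Decompositions, and Factorizations of Nonnegative Matrices*, Linear Algebra Appl., 190 (1993), pp. 149–168.

[6] M. FIEDLER, V. PTÁK, *Diagonally Dominant Matrices*, Czechoslovak Math. J., 17 (1967), pp. 420–433.

[7] E. GRAF, A. TOWNSEND, *A Contour Method for Multiparameter Eigenvalue Problems*, arXiv:2609.24943, 2026.

[8] P. GRIFFITHS, J. HARRIS, *Principles of Algebraic Geometry*, Wiley, New York, 1978.

[9] G. H. HARDY, *A Note on Two Inequalities*, J. London Math. Soc., 11 (1936), pp. 167–170.

[10] M. E. HOCHSTENBACH, B. PLESTENJAK, *A Jacobi–Davidson Type Method for a Right Definite Two-Parameter Eigenvalue Problem*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 392–410.

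[11] M. E. HOCHSTENBACH, K. MEERBERGEN, E. MENGI, B. PLESTENJAK, *Subspace Methods for Three-Parameter Eigenvalue Problems*, Numer. Linear Algebra Appl., 26 (2019), e2240.

[12] T. LEINSTER, M. W. MECKES, *Maximizing Diversity in Biology and Beyond*, Entropy, 18 (2016), article 88.

[13] B. PLESTENJAK, *A Continuation Method for a Right Definite Two-Parameter Eigenvalue Problem*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1163–1184.

[14] Z. PUCHAŁA, P. GAWRON, J. A. MISZCZAK, Ł. SKOWRONEK, M.-D. CHOI, K. ŻYCZKOWSKI, *Product Numerical Range in a Space with Tensor Product Structure*, Linear Algebra Appl., 434 (2011), pp. 327–342.

[15] M. ROSENBLUM, *On the Operator Equation $BX-XA=Q$*, Duke Math. J., 23 (1956), pp. 263–269.

[16] H. VOLKMER, *On the Minimal Eigenvalue of a Positive Definite Operator Determinant*, Proc. Roy. Soc. Edinburgh, 103A (1986), pp. 201–208.

[17] H. VOLKMER, *Multiparameter Eigenvalue Problems and Expansion Theorems*, vol. 1356 of Lecture Notes in Mathematics, Springer-Verlag, Berlin, 1988.
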